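\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\Us{\mathcal{U}}
\def\Uh{\mathcal{U}_h}
\def\As{\mathcal{A}}
\def\Ea{\mathcal{E}^{\rm a}}
\def\Ec{\mathcal{E}^{\rm c}}
\def\Fa{\mathcal{F}^{\rm a}}
\def\Fc{\mathcal{F}^{\rm c}}
\def\Fq{\mathcal{F}^{\rm qcf}}
\def\La{L^{\rm a}}
\def\Lc{L^{\rm c}}
\def\Lq{L^{\rm qcf}}
\def\Sa{S^{\rm a}}
\def\Sc{S^{\rm c}}
\def\Ga{G^{\rm a}}
\def\cc{\chi^{\rm c}}
\def\uq{u^{\rm qcf}}

\begin{document}

\title[Accuracy without interface stability]{An Iterative Method for the Force-based Quasicontinuum Approximation of Point Defects: Accuracy without Interface Stability}
\author{Claude}
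\date{Autonomous unpublished manuscript}

\begin{abstract}
The force-based quasicontinuum (QCF) approximation joins atomistic and continuum forces across a sharp interface. For vector displacements the coupled equations can be unstable although both models are stable. We show that, for point defects, a suitable solver makes stability of the coupling unnecessary.

We consider a stable Bravais lattice in dimension $d\ge2$ with finite-range, point-symmetric many-body interactions. The atomistic region is any set between two cubes of size comparable to $R$, and the graded finite element mesh is fully refined on a larger cube of comparable size. We apply a fixed least-squares preconditioner to the unmodified QCF residual. Suppose that preconditioned steepest descent for the infinite crystal takes a finitely supported initial guess to a strongly stable equilibrium. We prove that, for large $R$, the QCF iteration follows this descent, meets a computable termination criterion after $O(\log R)$ force evaluations, and then has energy-norm error $O(R^{-d/2-1})$. The linearized QCF operator is not assumed to be invertible. If its stability constant is bounded below, the iteration also converges to an exact QCF solution at a rate independent of $R$.
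\end{abstract}

\maketitle

\section{Introduction}

A crystal defect needs an atomistic description near its core, while its far field can be computed much more cheaply with finite elements. The most direct way to combine the two models is to take the force on each degree of freedom from the model of the region in which it lies \cite{KGF,Shenoy,DL}. This gives the force-based quasicontinuum (QCF) equations
\begin{equation}\label{eq:intro}
\Fq(u):=\chi\Fa(u)+(1-\chi)\Fc(u)=0,
\end{equation}
where $\chi$ is the indicator function of the atomistic region. The method has no ghost forces and needs no interface construction. However, it has no energy, and its linearization is neither symmetric nor, in general, positive definite \cite{DLOa}. This complicates both the error analysis and the solution of \eqref{eq:intro}.

Dobson, Luskin and Ortner \cite{DLO} studied solvers for \eqref{eq:intro} on a chain. They showed that ghost force correction loses stability before the lattice does, and that a modified conjugate gradient method is numerically unstable. They proposed a preconditioned GMRES method instead, observed that it seems to have a reliable termination criterion, and left the multi-dimensional and nonlinear problem open. Their spectral conjectures were taken up in \cite{DOS,LO}. Convergence on a chain is also known for ghost force correction under restricted loads \cite{DL}, for a stationary iteration with the continuum preconditioner \cite{LO}, and for a solver of Sinclair type \cite{Hodapp}.

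In all of these convergence results the coupled equations are stable, and stability is the obstacle in higher dimensions. Lu and Ming \cite{LMsharp} proved convergence for a planar sharp interface in a crystal without defects, assuming a complementing condition at the interface. Results that need no such condition change the equations by blending the forces \cite{LM,LOSV}. In particular, Li, Ortner, Shapeev and Van Koten \cite{LOSV} treat point defects and screw dislocations with a blending layer whose width is comparable to the radius of the atomistic region.

In this paper we keep the sharp interface and make no assumption on its stability. We show that an accurate approximation of a stable point defect can nevertheless be computed from the QCF residual in few iterations.

\subsection{A framework for iterating without interface stability}
We consider stationary iterations
\begin{equation}\label{eq:iter}
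u_{n+1}=u_n+G_h\big[\alpha B\chi\Fq(u_n)+(1-\chi)\Fq(u_n)\big].
\end{equation}
Here $G_h$ is the finite element solution operator of linearized elasticity, which is the preconditioner used in \cite{DLO,LO}, and $\alpha$ is a step size. The new ingredient is the matrix $B$. It is defined by a well-conditioned least-squares problem that involves only the force constants of the perfect lattice and the atomistic region.

The choice of $B$ has two effects. On residuals concentrated near the defect, $G_hB$ acts like the lattice Green's function, so \eqref{eq:iter} imitates a descent method for the atomistic energy. On errors created at the interface, \eqref{eq:iter} acts to leading order as a relaxed product of two orthogonal projections. The QCF operator is stable when the angle between the ranges of these projections is positive, but the product is non-expansive whatever the angle is. Interface errors therefore accumulate at most linearly, while the error at the defect decays geometrically.

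To state the outcome, let the atomistic region have inner and outer radii comparable to a large $R$, and let the mesh be graded as in Section~\ref{sec:qcf}. Assume that the lattice is stable and that the atomistic descent takes a finitely supported $u_0$ to a strongly stable equilibrium $\bar u$. We prove that
\[
\|D(u_n-\bar u)\|_{\ell^2}\le C\big(q^n+R^{-d/2-1}\big)
\qquad\text{for } n\le c\,R/\sqrt{\log R}.
\]
The rate $q<1$ can be taken arbitrarily close to the local contraction rate of the atomistic descent. The constants do not depend on $R$ or on the shape of the atomistic region. The term $R^{-d/2-1}$ is the interpolation error for piecewise linear elements with $O(R^d)$ unknowns, which also enters the estimates for the blended method in \cite{LOSV}. The initial guess need not be close to $\bar u$.

Several ingredients have precedents. Representing a defect by equivalent loads goes back to Kanzaki \cite{Kanzaki}, and relaxation by Green's functions is the basis of flexible boundary conditions \cite{Sinclair}. Stopping a least-squares iteration early is standard for ill-posed problems \cite{EHN}. The factorization of the QCF operator in Section~\ref{sec:stab} extends one used for chains in \cite{DLOb,DOS}. Our decay estimate adapts an argument of Ehrlacher, Ortner and Shapeev \cite{EOS}.

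\subsection{Outline}
Section~\ref{sec:model} introduces the models and the three standing assumptions. Section~\ref{sec:stab} defines the stability constant of the QCF operator. To show that our hypotheses do not imply stability, we give a stable lattice for which this constant tends to zero on squares.

Section~\ref{sec:linear} defines $B$ and analyzes one step of the iteration. Section~\ref{sec:nonlinear} contains the main results. Theorem~\ref{th:main} shows that the iterates follow the atomistic descent, Theorem~\ref{th:stop} justifies the termination criterion, and Theorem~\ref{th:stable} gives convergence to an exact QCF solution when the interface is sufficiently stable.

\section{The Atomistic Model and Its Quasicontinuum Approximations}
\label{sec:model}

\subsection{Notation}
Displacements are maps $u:\Z^d\to\R^m$, with $d\ge2$ and $m\ge1$. We write $\<\cdot,\cdot\>$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\Z^d)$, and $\<x\>=1+|x|$. Let $Q_r=\{x\in\Z^d:|x|_\infty\le r\}$. The $\ell^2$-norms over $Q_r$ and over its complement are $\|\cdot\|_{\le r}$ and $\|\cdot\|_{>r}$.

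The matrix of forward differences of $u$ is $Du(x)\in\R^{m\times d}$. The adjoint $D^*$ acts on \emph{stresses} $S:\Z^d\to\R^{m\times d}$. The energy space $\Us$ consists of all $u$ with $Du\in\ell^2$, modulo constants, with norm $\|Du\|$. Finitely supported displacements are dense in $\Us$.

Constants $C$ may depend on the models and on the fixed data $\bar u,u_0,\alpha,q,\kappa,p,C_\eta$ introduced below. They never depend on $R$, the atomistic region, the finite element space or the iteration index. The integer $R$ is always larger than such a constant $R_0$.

\subsection{The atomistic model}
Following \cite{EOS,LOSV}, we consider
\begin{equation}\label{eq:Ea}
\Ea(u)=\sum_{x\in\Z^d}\Big[V\big((u(x+\rho)-u(x))_{\rho\in\mathcal R}\big)-V(0)\Big]+\mathcal E^{\rm def}(u).
\end{equation}
The set $\mathcal R=-\mathcal R\subset\Z^d$ is finite and $V\in C^3$. The lattice geometry and the applied macroscopic strain are absorbed in $V$. The defect energy $\mathcal E^{\rm def}$ is a $C^3$ function of finitely many values of $Du$, and may vanish. By a point defect we mean an equilibrium in $\Us$.

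\subsubsection{Linearization}
Each difference in \eqref{eq:Ea} is a finite signed sum of entries of $Du$. Expanding $\nabla V$ about zero and dropping a constant stress, we obtain the forces in the form
\begin{equation}\label{eq:split}
\Fa(u):=-\nabla\Ea(u)=D^*\Sa(u)-\La u .
\end{equation}
Here $\La=D^*\mathbb AD$ is the Hessian of the perfect lattice, and $\mathbb A$ is a finite convolution. The anharmonic stress $\Sa(u)(x)$ is a $C^2$ function of the values of $Du$ on $x+Q_{r_0}$, for some $r_0$. For $x\notin Q_{r_0}$ this function is independent of $x$, and it vanishes at zero together with its gradient.

Let $|f|_x$ be the maximum of $|f|$ over $x+Q_{r_0+1}$. For $S=\Sa$ and for $u,u'$ in a bounded subset of $\Us$, it follows that
\begin{equation}\label{eq:S}
\begin{aligned}
|S(u)(x)|&\le C\big(1_{Q_{r_0}}(x)+|Du|_x^2\big),\\
|S(u)(x)-S(u')(x)|&\le C\big(1_{Q_{r_0}}(x)+|Du|_x+|Du'|_x\big)\,|D(u-u')|_x,\\
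|D^*S(u)(x)|&\le C|Du|_x|D^2u|_x\qquad\text{for }x\notin Q_{r_0+1}.
\end{aligned}
\end{equation}
We denote the Fourier symbol of $\La$ by $a(\xi)$, $\xi\in[-\pi,\pi]^d$. The lattice is called \emph{stable} if $a(\xi)\ge\gamma_0|\xi|^2$ for some $\gamma_0>0$.

\subsubsection{The atomistic descent}
For a stable lattice, $\|v\|_{\rm a}=\<\mathbb ADv,Dv\>^{1/2}$ is an equivalent norm on $\Us$. For $S\in\ell^2$ we write $\Ga D^*S$ for the solution $w\in\Us$ of $\La w=D^*S$. Steepest descent for $\Ea$ in this norm is
\begin{equation}\label{eq:descent}
v_{n+1}=\Psi(v_n),\qquad \Psi(v):=v+\alpha\Ga\Fa(v)=(1-\alpha)v+\alpha\Ga D^*\Sa(v).
\end{equation}
This iteration on the infinite lattice is used only for comparison.

\medskip\noindent
{\bf (A1)} \emph{The lattice is stable. The displacement $\bar u\in\Us$ is a strongly stable equilibrium, that is, $\Fa(\bar u)=0$ and $\gamma\La\le\nabla^2\Ea(\bar u)\le\Gamma\La$ with $0<\gamma\le1\le\Gamma$. The step size satisfies $0<\alpha\le1/\Gamma$. The initial guess $v_0=u_0$ is finitely supported, and $v_n\to\bar u$ in $\Us$.}
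\medskip

We fix numbers $1-\alpha\gamma<q_0<q<1$. The map $\Psi$ is $C^1$ on $\Us$ and Lipschitz on bounded sets, and $\|\Psi'(\bar u)\|_{\rm a}\le1-\alpha\gamma$. Hence $\Psi$ is a $q_0$-contraction on a ball about $\bar u$, of radius $2\delta$ say. In particular, the convergence required in (A1) holds for every finitely supported $u_0$ in this ball.

Choose $n_0$ with $\|v_n-\bar u\|_{\rm a}\le\delta$ for $n\ge n_0$. If each of $u,u'$ is within distance $\delta$ of some $v_k$ with $k\ge n$, then
\begin{equation}\label{eq:lip}
\|\Psi(u)-\Psi(u')\|_{\rm a}\le \ell_n\|u-u'\|_{\rm a},
\qquad\text{where }\ \prod_{j=i}^{k-1}\ell_j\le Cq_0^{k-i}\ \text{ for all } i\le k.
\end{equation}
Indeed, we can take $\ell_n=q_0$ for $n\ge n_0$ and $\ell_n=C$ otherwise. We also have $\|D(v_n-\bar u)\|\le Cq_0^n$.

\subsection{The local QC approximation (QCL)}
Let $\mathcal T$ be the triangulation of $\R^d$ cut out by the hyperplanes $x_i\in\Z$ and $x_i-x_j\in\Z$. We identify lattice functions with their piecewise affine interpolants on $\mathcal T$. The QCL energy is
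\[
\Ec(u)=\int_{\R^d}\big[W(\nabla u)-W(0)\big]\,dx,\qquad W(\mathsf G)=V\big((\mathsf G\rho)_{\rho\in\mathcal R}\big).
\]
It is again of the form \eqref{eq:Ea}, with no defect term. Thus
\[
\Fc(u)=D^*\Sc(u)-\Lc u,
\]
and $\Sc$ satisfies \eqref{eq:S}. Let $c(\xi)$ be the symbol of $\Lc$. The only further property that we use is the following.

\medskip\noindent
{\bf (A2)} \emph{$c(\xi)\ge\gamma_1|\xi|^2$ for some $\gamma_1>0$, and $a(\xi)-c(\xi)=O(|\xi|^4)$.}
\medskip

It is well known that this holds for a stable lattice under the usual symmetry assumption; compare \cite{HO,LM}.

\begin{lemma}\label{lem:CB}
If the lattice is stable and $V$ is point symmetric, meaning that $V((-g_{-\rho})_\rho)=V((g_\rho)_\rho)$, then the QCL energy satisfies {\rm (A2)}.
\end{lemma}

\begin{proof}
Both defect-free energies are invariant under $u\mapsto-u(-\,\cdot)$, so $a$ and $c$ are even. Inserting a plane wave shows that the quadratic Taylor term of each symbol is the acoustic tensor of $W$ at zero. Hence $a-c=O(|\xi|^4)$. Letting $\xi\to0$ in $a\ge\gamma_0|\xi|^2$ gives the Legendre--Hadamard condition for $W$. Plancherel's theorem on $\R^d$ then gives $\<\Lc u,u\>\ge\gamma_0\|\nabla u\|_{L^2}^2$ for finitely supported $u$, and the bound on $c$ follows.
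\end{proof}

\begin{remark}
All results below hold if $\Ec$ is any defect-free energy of the form \eqref{eq:Ea} that satisfies (A2). This includes linearized elasticity. It also includes a second stable, point-symmetric interatomic potential with the same elastic constants as a point-symmetric $V$.
\end{remark}

\subsection{The force-based QC approximation (QCF)}
\label{sec:qcf}
Let $\As\subset\Z^d$ be the atomistic region, $\chi$ its indicator function, and $\cc=1-\chi$. Let $\Uh$ be a linear space of finitely supported displacements. We measure how well it approximates defect fields by
\[
\eta_h=\sup\Big\{\inf_{\varphi\in\Uh}\|D(y-\varphi)\|\ :\ |D^jy(x)|\le\<x\>^{1-d-j}\text{ for }j=1,2,3\Big\}.
\]
We fix constants $\kappa\ge1$, $p>1$ and $C_\eta$.

\medskip\noindent
{\bf (A3)} \emph{$Q_R\subset\As\subset Q_{\kappa R}$. The space $\Uh$ contains all displacements supported in $Q_{4\kappa R}$, its elements are supported in $Q_{R^p}$, and $\eta_h\le C_\eta R^{-d/2-1}$.}
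\medskip

No regularity of $\As$ is required. Appendix~\ref{app:mesh} gives a piecewise linear space of dimension $O(R^d)$ that satisfies (A3).

With $\Fq=\chi\Fa+\cc\Fc$, the QCF equations ask for $\uq\in\Uh$ such that
\begin{equation}\label{eq:qcf}
\<\Fq(\uq),\varphi\>=0\qquad\text{for all }\varphi\in\Uh .
\end{equation}
In other words, the atomistic forces vanish on $\As$, and the finite element forces vanish at the remaining degrees of freedom.

We define $G_hf\in\Uh$ by $\<\Lc G_hf,\varphi\>=\<f,\varphi\>$ for all $\varphi\in\Uh$. Then $\Pi_h=G_h\Lc$ is the Ritz projection, which is quasi-optimal in $\Us$ by C\'ea's lemma. From (A3) we have
\begin{equation}\label{eq:point}
\Lc G_hf=f\quad\text{on }Q_{4\kappa R}.
\end{equation}
We also have
\begin{equation}\label{eq:fried}
\|\varphi\|_{\le4\kappa R}\le C\lambda R\|D\varphi\|\quad\text{for }\varphi\in\Uh,\qquad
\lambda:=\begin{cases}\sqrt{\log R},&d=2,\\ 1,&d\ge3.\end{cases}
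\end{equation}
For $d\ge3$ this follows from Sobolev's inequality. For $d=2$, apply Poincar\'e's inequality to compare the means of $\varphi$ on consecutive dyadic annuli, and sum over the $O(\log R)$ annuli between $Q_{4\kappa R}$ and $Q_{2R^p}$ by the Cauchy--Schwarz inequality.

\section{Stability and Instability of the QCF Operator}
\label{sec:stab}

\subsection{Factorization}
Let $J$ be the Fourier multiplier with symbol $a(\xi)c(\xi)^{-1}$, and let $K=D\Ga D^*$. The operators $J$, $J^{-1}$ and $K$ are bounded on $\ell^2$, and $J\Lc=\La$ on $\Us$. We apply $J^{-1}$ to a stress column by column, so that it commutes with $D^*$.

\begin{lemma}\label{lem:kernel}
The convolution kernels of $J-I$ and $J^{-1}-I$ are $O(\<x\>^{-d-2})$, and that of $(J^{-1}-I)D^*$ is $O(\<x\>^{-d-3})$. The kernel of $D^jK$ is $O(\<x\>^{-d-j})$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Note that $ac^{-1}-I=(a-c)c^{-1}$ and $ca^{-1}-I=(c-a)a^{-1}$. Each symbol $k$ in question is therefore smooth on the torus away from zero, and satisfies $|\nabla^ik(\xi)|\le C_i|\xi|^{l-i}$ for all $i$, with $l=2,2,3,j$ respectively. Decompose $k$ smoothly into pieces supported where $|\xi|\sim2^{-s}$, $s\ge0$. Integration by parts bounds the kernel of such a piece by $C2^{-s(d+l)}(1+2^{-s}|x|)^{-d-l-1}$. The sum over $s$ is $O(\<x\>^{-d-l})$.
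\end{proof}

The QCF operator of the perfect lattice factors as
\[
\Lq:=\chi\La+\cc\Lc=(\chi J+\cc)\Lc .
\]
The first factor is block triangular, with diagonal blocks $\chi J\chi$ and the identity. Regarding $\ell^2(\As)$ as a subspace of $\ell^2(\Z^d)$, we define the \emph{stability constant}
\begin{equation}\label{eq:nu}
\nu=\min_{0\ne g\in\ell^2(\As)}\frac{\|\chi Jg\|}{\|Jg\|}\in[0,1].
\end{equation}
If $g=\Lc u$, then $\|\cc g\|\le\|\Lq u\|$ and $\nu\|J\chi g\|\le\|\chi J\chi g\|\le C\|\Lq u\|$. Since $\|D^2u\|\le C\|g\|$, we obtain
\begin{equation}\label{eq:H2}
\nu\|D^2u\|\le C\|\Lq u\|.
\end{equation}
This is the $\ell^2$ counterpart of the stability estimate for chains in \cite{DLOb}.

\subsection{An unstable interface}
The following example is not used in the later proofs. It shows that $\nu$ need not be bounded below, even on squares.

\begin{proposition}\label{prop:example}
For $d=m=2$ there is a stable lattice with a quadratic, point-symmetric site potential whose coupling to its QCL approximation satisfies $\nu\le C/R$ for $\As=Q_R$.
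\end{proposition}

\begin{proof}
Let $b_1=(7,-6)$, $b_2=(1,-1)$, $E={\rm diag}(1/8,9/16)$ and $t=\sin^4(\xi_2/2)$. Put
\begin{align*}
c(\xi)&=(2-2\cos\xi_1)I+(2-2\cos\xi_2)E,\\
a(\xi)&=(1-t)\,c(\xi)+t\big[(\tfrac52-2\cos\xi_1)\,b_1\otimes b_1+b_2\otimes b_2\big].
\end{align*}
The bracket is uniformly positive definite, so $a\ge\gamma_0|\xi|^2$. We can write $a(\xi)=\sum_\rho(2-2\cos(\xi\cdot\rho))A_\rho$ with finitely many real symmetric matrices $A_\rho=A_{-\rho}$. Thus $a$ is the symbol for $V(g)=\frac12\sum_\rho A_\rho g_\rho\cdot g_\rho$. Since $a-c=O(|\xi|^4)$, the Cauchy--Born density is $W(\nabla u)=\frac12(|\partial_1u|^2+E\partial_2u\cdot\partial_2u)$, and its QCL symbol is $c$.

Define $\psi(x)=(-1)^{x_2}\psi_{x_1}$, where
\[
\psi_j=(2^j,4^j)\quad\text{for }j\le0,\qquad \psi_j=2^{-j}(1,1)\quad\text{for }j\ge0 .
\]
For $j\le-1$ we have $(2+4E)\psi_j=\psi_{j+1}+\psi_{j-1}$. For $j\ge0$ we have $b_2\cdot\psi_j=0$ and $b_1\cdot(\frac52\psi_j-\psi_{j+1}-\psi_{j-1})=0$. Hence $\Lc\psi=0$ on $\{x_1<0\}$ and $\La\psi=0$ on $\{x_1\ge0\}$.

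Translate $\psi$ to the face $x_1=-R$ of $Q_R$, and multiply it by a smooth bump of radius $R/2$ centered at $(-R,0)$. The resulting $u$ has $\|\Lq u\|\le CR^{-1/2}$ and $\|D^2u\|\ge R^{1/2}/C$. Now apply \eqref{eq:H2}.
\end{proof}

\section{The Preconditioned Iteration and Its Linear Analysis}
\label{sec:linear}

\subsection{The least-squares preconditioner}
For $r\in\ell^2(\Z^d)$ we define
\begin{equation}\label{eq:B}
Br=\mathop{\rm argmin}_{g\in\ell^2(\As)}\|Jg-r\| .
\end{equation}
Thus $Br$ is the load on $\As$ whose continuum response best balances $r$ in the harmonic lattice. Let $P$ be the orthogonal projection onto $Y=J\ell^2(\As)$. Then
\[
JB=P,\qquad \|B\|\le\|J^{-1}\|,\qquad BJg=g\quad\text{for }g\in\ell^2(\As).
\]
The restriction of $P\chi$ to $Y$ is self-adjoint. Its quadratic form is $\|\chi\,\cdot\|^2$, so its spectrum lies in $[\nu^2,1]$. Since $\alpha\le1$,
\begin{equation}\label{eq:nonexp}
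\|(I-\alpha P\chi)f\|\le(1-\alpha\nu^2)\|f\|\le\|f\|\qquad\text{for }f\in Y .
\end{equation}

\medskip\noindent{\bf Preconditioned QCF iteration.}
\begin{enumerate}
\item[{\bf 0.}] Input: the initial guess $u_0$ and the step size $\alpha$.
\item[{\bf 1.}] For $n=0,1,2,\dots$ do
\item[{\bf 2.}] \qquad $u_{n+1}=u_n+G_h\big[\alpha B\chi\Fq(u_n)+\cc\Fq(u_n)\big]$.
\item[{\bf 3.}] \qquad If $\|D(u_{n+1}-u_n)\|\le R^{-d/2-1}$, return $u_n$.
\end{enumerate}
\medskip

In the analysis, $(u_n)$ denotes the infinite sequence generated by Step 2. Every solution of \eqref{eq:qcf} is a fixed point of Step 2.

The converse holds if $\nu>0$. At a fixed point $u$, \eqref{eq:point} gives $B\chi\Fq(u)=0$. Hence $\chi\Fq(u)$ is orthogonal to $\chi J\ell^2(\As)$, which equals $\ell^2(\As)$ when $\nu>0$. So $\chi\Fq(u)=0$, and then $G_h\cc\Fq(u)=0$.

\begin{remark}
One step needs one evaluation of the QCF forces, one linear finite element solve and one application of $B$. No Hessian of the defect model is needed. The normal equations for \eqref{eq:B} have the matrix $\chi J^*J\chi$. It is symmetric positive definite, with condition number at most $\|J\|^2\|J^{-1}\|^2$ for every $\As$. It is also a restricted convolution, so once its kernel is tabulated, a product costs $O(R^d\log R)$ operations by FFT. We assume throughout that both linear solves are exact.
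\end{remark}

\subsection{Localized stresses}
We use two norms on summable stresses:
\begin{align*}
[S]&=R^{-d/2-3}\|S\|_{\ell^1}+R^{-1}\|S\|_{>R/4}+\|D^*S\|_{>R/4},\\
\{S\}&=R^{-d/2}\|S\|_{\ell^1}+\|S\|_{>R/4}.
\end{align*}
The first controls the error that $S$ causes at the interface, and the second the error that it causes in the coarse mesh. Note that $\{S\}\le R^3[S]$.

We fix a cutoff $0\le\zeta\le1$ that equals $1$ on $Q_{2\kappa R}$, vanishes outside $Q_{3\kappa R}$, and satisfies $|D^j\zeta|\le CR^{-j}$ for $j=1,2$.

\begin{lemma}\label{lem:tail}
For every stress $S\in\ell^1$,
\begin{align}
R^{-1}\|J^{-1}S\|_{>R}+\|J^{-1}D^*S\|_{>R}&\le C[S],\label{eq:tail1}\\
\|D(I-\Pi_h)\Ga D^*S\|&\le C\{S\}.\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
Write $S=\phi S+(1-\phi)S$, where $\phi=1$ on $Q_{R/3}$, $\phi=0$ outside $Q_{R/2}$, and $|D\phi|\le C/R$. If a kernel $k$ is $O(\<x\>^{-d-l})$, then Minkowski's inequality gives
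\[
\|k*(\phi S)\|_{>R}\le\|k\|_{>R/2}\|S\|_{\ell^1}\le CR^{-d/2-l}\|S\|_{\ell^1}.
\]
For the other part we use the boundedness of $J^{-1}$ and $K$ on $\ell^2$, together with
\[
\|D^*((1-\phi)S)\|\le C\|D^*S\|_{>R/4}+CR^{-1}\|S\|_{>R/4}.
\]
By Lemma~\ref{lem:kernel}, this proves \eqref{eq:tail1} and $\|KS\|_{>R}\le C\{S\}$.

Let $w=\Ga D^*S$, normalized to have mean zero on $Q_{4\kappa R}\setminus Q_{\kappa R}$. Then $\zeta w\in\Uh$. Poincar\'e's inequality on this annulus gives $\|D(w-\zeta w)\|\le C\|Dw\|_{>R}=C\|KS\|_{>R}$. C\'ea's lemma now gives \eqref{eq:tail2}.
\end{proof}

\subsection{One step with prescribed stresses}
If the anharmonic stresses are regarded as data, the iteration is linear. We call $(u,\Sigma,T)$ a \emph{state} if $u\in\Uh$, the stresses $\Sigma$ and $T$ are summable, and
\begin{equation}\label{eq:state}
u=G_h\big[\chi\Lc u+\cc D^*T\big].
\end{equation}
To a state we attach
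\begin{equation}\label{eq:wyze}
w=\Ga D^*\Sigma,\qquad y=u-w,\qquad z=u-\Pi_hw,\qquad e=\chi\Lc y .
\end{equation}
Here $w$ is a comparison displacement of the infinite lattice, and $e$ is the error in the equivalent load on $\As$. Given summable stresses $S$ and $T^+$, we advance the state by
\begin{equation}\label{eq:step}
\begin{aligned}
u^+&=u+G_h\big[\alpha B\chi(D^*S-\La u)+\cc(D^*T^+-\Lc u)\big],\\
\Sigma^+&=(1-\alpha)\Sigma+\alpha S .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:step}
Assume that the lattice is stable, that {\rm (A2)} and {\rm (A3)} hold, and that $0<\alpha\le1$. Every state satisfies
\begin{equation}\label{eq:z}
\|Dz\|\le C\lambda R\big(\|e\|+[\Sigma]+[T]\big).
\end{equation}
Moreover, $(u^+,\Sigma^+,T^+)$ is a state, and its load error $e^+$ satisfies
\begin{equation}\label{eq:e}
\|Je^+\|\le\mu\|Je\|+C\big([\Sigma]+[T]+[S]\big),\qquad \mu:=1-\alpha\nu^2+C\lambda R^{-2}.
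\end{equation}
\end{proposition}

\begin{proof}
We abbreviate $b=[\Sigma]+[T]$.

\emph{Step 1: the new state.} Since $u=G_h\Lc u$, we have
\[
u^+=G_h\big[\chi\Lc u+\alpha B\chi(D^*S-\La u)+\cc D^*T^+\big].
\]
By \eqref{eq:point},
\begin{equation}\label{eq:load}
\chi\Lc u^+=\chi\Lc u+\alpha B\chi(D^*S-\La u).
\end{equation}
Together these give \eqref{eq:state} for the new triple.

\emph{Step 2: proof of \eqref{eq:z}.} Let $\Phi=T-J^{-1}\Sigma$. Since $\Lc w=D^*J^{-1}\Sigma$, equation \eqref{eq:state} and the bound \eqref{eq:tail1} give
\begin{equation}\label{eq:zrep}
z=G_h\big[e+\cc D^*\Phi\big],\qquad R^{-1}\|\Phi\|_{>R}+\|D^*\Phi\|_{>R}\le Cb .
\end{equation}
For $\varphi\in\Uh$ we write
\[
\<\cc D^*\Phi,\varphi\>=\<\zeta\cc D^*\Phi,\varphi\>+\<\Phi,D((1-\zeta)\varphi)\>.
\]
Both $\cc$ and $D((1-\zeta)\varphi)$ vanish on $Q_R$. By \eqref{eq:fried}, $\|D((1-\zeta)\varphi)\|\le C\lambda\|D\varphi\|$, and hence
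\begin{equation}\label{eq:dual}
|\<\cc D^*\Phi,\varphi\>|\le C\lambda R\big(R^{-1}\|\Phi\|_{>R}+\|D^*\Phi\|_{>R}\big)\|D\varphi\|.
\end{equation}
Likewise $|\<e,\varphi\>|\le C\lambda R\|e\|\|D\varphi\|$. Taking $\varphi=z$ proves \eqref{eq:z}.

\emph{Step 3: the atomistic force of $y$.} We claim that
\begin{equation}\label{eq:interior}
\|\chi\La y-\chi Je\|\le C\big(b+\lambda R^{-2}\|e\|\big).
\end{equation}
Normalize $y$ to have mean zero on $Q_{4\kappa R}$, and let $t=\Lc(\zeta y)-\zeta\Lc y$. By \eqref{eq:state} and \eqref{eq:point}, we have $\Lc y=e+\cc D^*\Phi$ on $Q_{4\kappa R}$. Since $\La$ has finite range,
\[
\chi\La y=\chi\La(\zeta y)=\chi J\Lc(\zeta y)=\chi Je+\chi J\zeta\cc D^*\Phi+\chi Jt .
\]
The middle term has norm at most $Cb$ by \eqref{eq:zrep}.

The operator $\Lc$ is a finite combination of translated second differences. The product rule and Poincar\'e's inequality therefore give
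\[
\|t\|\le CR^{-1}\|Dy\|+CR^{-2}\|y\|_{\le4\kappa R}\le CR^{-1}\|Dy\|.
\]
The function $t$ vanishes on $Q_{3\kappa R/2}$, so its support has distance at least $R/2$ from $\As$. The kernel of $J$ has $\ell^1$-norm $O(R^{-2})$ at such distances, by Lemma~\ref{lem:kernel}. Young's inequality yields $\|\chi Jt\|\le CR^{-3}\|Dy\|$.

Finally, $y=z-(I-\Pi_h)w$. By \eqref{eq:z} and \eqref{eq:tail2}, $\|Dy\|\le C\lambda R\|e\|+CR^3b$. This proves \eqref{eq:interior}.

\emph{Step 4: proof of \eqref{eq:e}.} Let $r=D^*(S-\Sigma)$. Then $D^*S-\La u=r-\La y$ and $\Lc(w^+-w)=\alpha J^{-1}r$. From \eqref{eq:load} we obtain
\[
e^+=e-\alpha B\chi\La y+\alpha\big(B\chi r-\chi J^{-1}r\big).
\]
Because $\chi J^{-1}r=BJ\chi J^{-1}r=B(r-J\cc J^{-1}r)$, we have
\[
B\chi r-\chi J^{-1}r=B\big(J\cc J^{-1}r-\cc r\big).
\]
By \eqref{eq:tail1}, the norm of this expression is at most $C[S-\Sigma]$. We now apply $J$ to the formula for $e^+$ and use $JB=P$ and \eqref{eq:interior}:
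\[
\|Je^+-(I-\alpha P\chi)Je\|\le C\big(b+[S]+\lambda R^{-2}\|Je\|\big).
\]
Since $Je\in Y$, the bound \eqref{eq:nonexp} completes the proof.
\end{proof}

\section{Iterative Solution of the Nonlinear QCF Equations}
\label{sec:nonlinear}

Throughout this section we assume (A1)--(A3).

\subsection{Localization of the atomistic descent}
Let $\Sigma_0=\mathbb ADu_0$, which is finitely supported. By \eqref{eq:descent},
\begin{equation}\label{eq:Sigma0}
v_n=\Ga D^*\Sigma^{\rm a}_n,\qquad \Sigma^{\rm a}_0=\Sigma_0,\qquad \Sigma^{\rm a}_{n+1}=(1-\alpha)\Sigma^{\rm a}_n+\alpha\Sa(v_n).
\end{equation}
Thus $\Sigma_n^{\rm a}$ is a convex combination of $\Sigma_0$ and the $\Sa(v_k)$ with $k<n$. The next lemma extends the decay estimate for equilibria in \cite{EOS} to the whole descent.

\begin{lemma}\label{lem:decay}
For all $n$ and $j=1,2,3$, we have $|D^jv_n(x)|\le C\<x\>^{1-d-j}$.
\end{lemma}

\begin{proof}
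Put
\[
H(r)=\sup_n\sup_{x\notin Q_r}|Dv_n(x)|,\qquad \eps(r)=\sup_n\|Dv_n\|_{>r}.
\]
Since $(Dv_n)$ converges in $\ell^2$, both are finite and $\eps(r)\to0$ as $r\to\infty$. By \eqref{eq:S}, $\|\Sigma_n^{\rm a}\|_{\ell^1}\le C$, and $\|\Sigma^{\rm a}_n\|_{>2r}\le CH(r)\eps(r)$ for large $r$.

In $Dv_n=K\Sigma_n^{\rm a}$ we split the stress into its parts inside and outside $Q_{2r}$. The kernel of $K$ is $O(\<x\>^{-d})$, and in particular square summable. Therefore
\[
H(4r)\le Cr^{-d}+C\eps(r)H(r).
\]
For large $r$ this gives $(4r)^dH(4r)\le C+\frac12r^dH(r)$. Hence $r^dH(r)$ is bounded, which is the case $j=1$.

It follows that $|\Sigma_n^{\rm a}(x)|\le C\<x\>^{-2d}$. For $j=2,3$, the function $D^jv_n$ is the convolution of $\Sigma_n^{\rm a}$ with a kernel that is $O(\<x\>^{1-d-j})$. Both bounds are summable and $d+j-1\le2d$. The convolution is therefore $O(\<x\>^{1-d-j})$.
\end{proof}

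\begin{lemma}\label{lem:nonlin}
Let $1\le M\le R$, and let $S$ be $\Sa$ or $\Sc$. Suppose that each of $u,u'$ is within distance $MR^{-d/2-1}$ in $\Us$ of some $v_k$. Then, with $C$ independent of $M$,
\begin{align}
\{S(u)-S(u')\}&\le CR^{-d/2}\|D(u-u')\|,\label{eq:n1}\\
[S(u)-S(u')]&\le CMR^{-d/2-1}\|D(u-u')\|,\label{eq:n2}\\
[S(u)]&\le CM^2R^{-d/2-3}.\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
The displacements $u,u'$ lie in a fixed bounded subset of $\Us$. By \eqref{eq:S} and the Cauchy--Schwarz inequality, $\|S(u)-S(u')\|_{\ell^1}\le C\|D(u-u')\|$. For $x\notin Q_{R/5}$, Lemma~\ref{lem:decay} and $d\ge2$ give
\[
|Du|_x+|Du'|_x\le C\big(R^{-d}+MR^{-d/2-1}\big)\le CMR^{-d/2-1}.
\]
Thus $\|S(u)-S(u')\|_{>R/5}\le CMR^{-d/2-1}\|D(u-u')\|$. This proves \eqref{eq:n1}, since $M\le R$, and \eqref{eq:n2}, since $D^*$ is local and bounded.

By \eqref{eq:S} and Lemma~\ref{lem:decay}, $|S(v_k)|\le C\<x\>^{-2d}$ and $|D^*S(v_k)|\le C\<x\>^{-2d-1}$. Hence $[S(v_k)]\le C(R^{-d/2-3}+R^{-3d/2-1})$. Now take $u'=v_k$ in \eqref{eq:n2}, which adds $CM^2R^{-d-2}$. Both $3d/2+1$ and $d+2$ are at least $d/2+3$, so \eqref{eq:n3} follows.
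\end{proof}

\subsection{Accuracy of the iterates}
With the convention $\nu^{-2}=\infty$ if $\nu=0$, we set
\[
N_n=1+\min(n,\nu^{-2}),\qquad \beta_n=\lambda N_nR^{-d/2-2}.
\]

\begin{theorem}\label{th:main}
Assume {\rm (A1)--(A3)}. There are constants $R_0$, $C$ and $c_0>0$, independent of $\As$, $\Uh$ and $\nu$, such that, if $R\ge R_0$ and $\lambda N_n\le c_0R$, then
\[
\|D(u_n-v_n)\|\le C(\eta_h+\beta_n)
\qquad\text{and}\qquad
\|D(u_n-\bar u)\|\le C(q^n+\eta_h+\beta_n).
\]
\end{theorem}

\begin{remark}
Since $N_n\le n+1$, the theorem applies whenever $n+1\le c_0R/\lambda$, whatever the value of $\nu$. In this range $\eta_h+\beta_n\le CR^{-d/2-1}$. The macroscopic strain is restricted only by (A1), which concerns the atomistic model alone. The constants do depend on the strain.
\end{remark}

\begin{proof}
\emph{Step 1: an inexact atomistic descent.} Define
\[
S_k=\Sa(u_k),\qquad T_0=0,\quad T_{k+1}=\Sc(u_k),\qquad \Sigma_{k+1}=(1-\alpha)\Sigma_k+\alpha S_k .
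\]
For large $R$, both $u_0$ and $\Lc u_0$ are supported in $\As$, so $(u_0,\Sigma_0,T_0)$ is a state. By \eqref{eq:split}, the iteration advances $(u_k,\Sigma_k,T_k)$ according to \eqref{eq:step}, with data $S_k$ and $T_{k+1}$. All these triples are therefore states.

Let $w_k,y_k,z_k,e_k$ be given by \eqref{eq:wyze}. Then $y_0=0$ and $e_0=0$. Since
\[
w_{k+1}=(1-\alpha)w_k+\alpha\Ga D^*\Sa(u_k)=\Psi(u_k)-(1-\alpha)y_k,
\]
we have the identity
\begin{equation}\label{eq:inexact}
u_{k+1}=\Psi(u_k)+y_{k+1}-(1-\alpha)y_k .
\end{equation}

Put $\eps_k=\|D(u_k-v_k)\|$. We show by induction that $\eps_k\le MR^{-d/2-1}$, where $M\ge1$ is fixed below. We take $c_0\le1$ and $R\ge M$. Constants in this proof do not depend on $M$. Suppose that $n\ge1$, that $\lambda N_n\le c_0R$, and that the bound holds for all $k<n$. Write $\bar\eps=\max_{k<n}\eps_k$.

\emph{Step 2: the interface error.} By \eqref{eq:n3} and convexity,
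\[
[\Sigma_k]+[T_k]\le CM^2R^{-d/2-3}\quad(k\le n),\qquad [S_k]\le CM^2R^{-d/2-3}\quad(k<n).
\]
As $\lambda N_n\le R$, the number $\mu$ in \eqref{eq:e} is at most $1-\alpha\nu^2+\alpha/(2N_n)$ for large $R$. If $n\le\nu^{-2}$, then $N_n=n+1$ and $\mu^j\le2$ for $j\le n$. Otherwise $\mu\le1-\alpha\nu^2/2$. In both cases $\sum_{j<n}\mu^j\le CN_n$. Iterating \eqref{eq:e} and applying \eqref{eq:z}, we obtain
\begin{equation}\label{eq:zk}
\|e_k\|\le CM^2N_nR^{-d/2-3},\qquad \|Dz_k\|\le CM^2\beta_n\qquad\text{for }k\le n .
\end{equation}

\emph{Step 3: the coarsening error.} We have
\[
y_k=z_k-(I-\Pi_h)v_k-(I-\Pi_h)\Ga D^*(\Sigma_k-\Sigma_k^{\rm a}).
\]
The second term has norm at most $C\eta_h$ in $\Us$, by Lemma~\ref{lem:decay}. For the third term,
\[
\Sigma_k-\Sigma_k^{\rm a}=\sum_{j<k}\alpha(1-\alpha)^{k-1-j}\big(\Sa(u_j)-\Sa(v_j)\big).
\]
Using \eqref{eq:tail2} and \eqref{eq:n1}, we find
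\[
\|Dy_k\|\le C\big(M^2\beta_n+\eta_h+R^{-d/2}\bar\eps\big)\qquad\text{for }k\le n .
\]

\emph{Step 4: closing the induction.} For $k<n$ we have $\eps_k\le R^{-d/2}$, so \eqref{eq:lip} applies to $u_k$ and $v_k$. Subtracting \eqref{eq:descent} from \eqref{eq:inexact} gives
\[
\|u_{k+1}-v_{k+1}\|_{\rm a}\le\ell_k\|u_k-v_k\|_{\rm a}+\|y_{k+1}\|_{\rm a}+\|y_k\|_{\rm a}.
\]
We sum this recursion using the bound on the products of the $\ell_k$. With a constant $C_1\ge1$,
\[
\max_{k\le n}\eps_k\le C_1\big(\eta_h+M^2\beta_n+R^{-d/2}\bar\eps\big).
\]
For large $R$ the last term is absorbed on the left. Since $\beta_n\le c_0R^{-d/2-1}$, this leaves
\[
\eps_n\le2C_1(\eta_h+M^2\beta_n)\le2C_1(C_\eta+M^2c_0)R^{-d/2-1}.
\]
The choice $M=2C_1(C_\eta+1)$ and $c_0=M^{-2}$ closes the induction and proves the first estimate. The second follows from $\|D(v_n-\bar u)\|\le Cq^n$.
\end{proof}

\subsection{The termination criterion}
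From now on $M$ is fixed and is absorbed in $C$. For any sequence we write $\Delta x_k=x_{k+1}-x_k$, and we let
\[
s_k=\|D(u_{k+1}-u_k)\|.
\]
Theorem~\ref{th:main} bounds $s_k$ only by a multiple of the discretization error, and that multiple could exceed the tolerance. The next lemma removes $\eta_h$ from the bound.

\begin{lemma}\label{lem:incr}
Let $\lambda N_{n+1}\le c_0R$, and let the weights $\omega_k$ satisfy $\omega_0\ge1$ and $\omega_{k+1}\ge q\omega_k$. Define
\[
\sigma=\max_{k\le n}\frac{s_k}{\omega_k},\qquad Z=\max_{k\le n}\frac{\|D\Delta z_k\|}{\omega_k}.
\]
Then $\sigma\le C(1+Z)$, and $\|D\Delta y_k\|\le C(1+Z)\omega_k$ for $k\le n$. The constant does not depend on the weights.
\end{lemma}

\begin{proof}
Since $1-\alpha\le q_0<q$, we have $q_0^k\le\omega_k$ and
\[
\sum_{j\le k}(1-\alpha)^{k-j}\omega_j\le\sum_{j\le k}q_0^{k-j}\omega_j\le C\omega_k .
\]
The stress $\Delta\Sigma_0$ is finitely supported and independent of $R$, and
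\begin{equation}\label{eq:dSigma}
\Delta\Sigma_k=(1-\alpha)\Delta\Sigma_{k-1}+\alpha\Delta S_{k-1}\qquad\text{for }k\ge1 .
\end{equation}
Thus \eqref{eq:n1} gives $\{\Delta\Sigma_k\}\le CR^{-d/2}(1+\sigma)\omega_k$. Since $\Delta y_k=\Delta z_k-(I-\Pi_h)\Ga D^*\Delta\Sigma_k$, it follows from \eqref{eq:tail2} that
\begin{equation}\label{eq:dy}
\|D\Delta y_k\|\le\big(Z+CR^{-d/2}(1+\sigma)\big)\omega_k\qquad\text{for }k\le n .
\end{equation}
By \eqref{eq:inexact},
\[
\Delta u_k=\Psi(u_k)-\Psi(u_{k-1})+\Delta y_k-(1-\alpha)\Delta y_{k-1}\qquad\text{for }k\ge1 .
\]
We have $s_0\le C$, and \eqref{eq:lip} applies by Theorem~\ref{th:main}. Hence
\[
s_k\le Cq_0^k+C\sum_{j\le k}q_0^{k-j}\|D\Delta y_j\|.
\]
With \eqref{eq:dy}, this gives $\sigma\le C(1+Z+R^{-d/2}\sigma)$. The last term is absorbed for large $R$. The second claim then follows from \eqref{eq:dy}.
\end{proof}

\begin{theorem}\label{th:stop}
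Assume {\rm (A1)--(A3)} and $R\ge R_0$. If $\lambda N_{n+1}\le c_0R$, then
\begin{equation}\label{eq:stop}
s_n\le C(q^n+\beta_n)\qquad\text{and}\qquad \|D(u_n-\bar u)\|\le C(s_n+\eta_h+\beta_n).
\end{equation}
In particular, for every value of $\nu$, the preconditioned QCF iteration terminates at an index $n_*\le C\log R$, and
\[
\|D(u_{n_*}-\bar u)\|\le CR^{-d/2-1}.
\]
\end{theorem}

\begin{proof}
Note that $\beta_{n+1}\le2\beta_n$. Take $\omega_k=q^k+\beta_n$ in Lemma~\ref{lem:incr}. By \eqref{eq:zk}, applied with $n+1$ in place of $n$, we have $Z\le C$. This gives the first estimate.

Next, $\|v_k-\bar u\|_{\rm a}\le C\|v_{k+1}-v_k\|_{\rm a}$ for all $k$. For $k\ge n_0$ this holds with $C=(1-q_0)^{-1}$. For the finitely many other $k$ it holds because $v_{k+1}=v_k$ would force $v_k=\bar u$. Theorem~\ref{th:main}, applied at $n$ and $n+1$, now gives the second estimate.

Let $n=\lceil(d/2+2)\log R/\log(1/q)\rceil$. For large $R$ we have $\lambda N_{n+1}\le c_0R$ and
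\[
s_n\le C\lambda R^{-d/2-2}\log R\le R^{-d/2-1}.
\]
Hence $n_*\le n$. The error bound follows from the second estimate at $n_*$.
\end{proof}

\begin{remark}\label{rem:residual}
In the same range of $n\ge1$, the iterates satisfy the QCF equations up to a residual of order $q^n+\beta_n$. For the atomistic equations, we have $\Fa(u_n)=\alpha^{-1}\La\Delta w_n-\La y_n$ with $\Delta w_n=\Delta u_n-\Delta y_n$. Lemma~\ref{lem:incr}, \eqref{eq:interior} and \eqref{eq:zk} then give
\[
\|\chi\Fa(u_n)\|\le C(q^n+\beta_n).
\]
For the continuum equations, \eqref{eq:state}, \eqref{eq:dual} and \eqref{eq:n2} give
\[
|\<\cc\Fc(u_n),\varphi\>|=|\<\cc D^*\Delta T_n,\varphi\>|\le Cs_{n-1}\|D\varphi\|\qquad\text{for }\varphi\in\Uh .
\]
\end{remark}

\subsection{Convergence for a stable interface}
If the interface is sufficiently stable, the iteration need not be stopped. The stability constant may still tend to zero slowly.

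\begin{theorem}\label{th:stable}
Assume {\rm (A1)--(A3)} and $R\ge R_0$. There is a constant $c_1>0$ such that, if $\lambda(1+\nu^{-2})\le c_1R$, then $u_n$ converges to a solution $\uq$ of \eqref{eq:qcf}. With $\theta=\max(q,1-\alpha\nu^2/4)$,
\[
\|D(u_n-\uq)\|\le C\nu^{-2}\theta^n,\qquad
\|D(\uq-\bar u)\|\le C\big(\eta_h+\lambda\nu^{-2}R^{-d/2-2}\big).
\]
\end{theorem}

\begin{proof}
We take $c_1\le c_0$. Then Theorem~\ref{th:main} holds for all $n$, and $\mu\le1-\alpha\nu^2/2$. Fix $n$, and take $\omega_k=\theta^k$ in Lemma~\ref{lem:incr}.

The stresses $\Delta\Sigma_0$ and $\Delta T_0=\Sc(u_0)$ are finitely supported and independent of $R$. By \eqref{eq:n2} and \eqref{eq:dSigma},
\[
[\Delta S_k]+[\Delta\Sigma_k]+[\Delta T_k]\le CR^{-d/2-1}(1+\sigma)\theta^k\qquad\text{for }k\le n .
\]
Equations \eqref{eq:state}--\eqref{eq:step} are linear. Hence Proposition~\ref{prop:step} applies to the states $(\Delta u_k,\Delta\Sigma_k,\Delta T_k)$, with data $\Delta S_k$ and $\Delta T_{k+1}$. We have $\|\Delta e_0\|=\|e_1\|\le CR^{-d/2-3}$ and $\theta-\mu\ge\alpha\nu^2/4$. Iterating \eqref{eq:e} therefore gives
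\[
\|\Delta e_k\|\le C\nu^{-2}R^{-d/2-1}(1+\sigma)\theta^k\qquad\text{for }k\le n .
\]
By \eqref{eq:z} and $d\ge2$,
\[
Z\le C\lambda\nu^{-2}R^{-d/2}(1+\sigma)\le Cc_1(1+\sigma),
\]
where $C$ does not depend on $c_1$. If $c_1$ is small, Lemma~\ref{lem:incr} yields $\sigma\le C$.

Since $n$ was arbitrary, $s_k\le C\theta^k$ for all $k$. As $(1-\theta)^{-1}\le C\nu^{-2}$, the sequence converges in $\Uh$ at the stated rate. Its limit is a fixed point, and it solves \eqref{eq:qcf} because $\nu>0$. Letting $n\to\infty$ in Theorem~\ref{th:main} gives the last estimate.
\end{proof}

\section*{Conclusion}

For a strongly stable point defect in a stable lattice, the sharp-interface QCF residual determines an accurate approximation whether or not the QCF operator is stable. Under (A1)--(A3) and for large $R$, the preconditioned iteration approximates the same equilibrium as the atomistic descent. It stops after $O(\log R)$ force evaluations with error $O(R^{-d/2-1})$. For the space of Appendix~\ref{app:mesh} this error is $O((\dim\Uh)^{-1/2-1/d})$. Stability of the interface is used only to let the number of iterations tend to infinity.

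When the interface is unstable, we do not claim that \eqref{eq:qcf} has an exact solution, or that the iterates remain accurate indefinitely. The proof uses the decay $|D\bar u|\le C|x|^{-d}$, so it does not cover straight dislocations or cracks. It also uses a finite element space that is nested in $\mathcal T$ and fully refined on $Q_{4\kappa R}$. Extensions to more slowly decaying fields, to multilattices and to Krylov acceleration are not addressed here.

\appendix
\section{A Graded Finite Element Space}
\label{app:mesh}

Let $\mathcal V_k$ be the space of continuous piecewise affine functions on $2^k\mathcal T$. These spaces are nested, since the hyperplanes that define $2^{k+1}\mathcal T$ are among those that define $2^k\mathcal T$. Put $\varrho_k=4\kappa R\,2^{2k/3}$, let $k_*$ be the first index with $\varrho_{k_*}\ge R^{1+2/d}$, and define
\[
\Uh=\sum_{k=0}^{k_*}\big\{\varphi\in\mathcal V_k:\ \varphi=0\text{ on }\Z^d\setminus Q_{\varrho_k}\big\}.
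\]
For $k\le k_*$ we have $2^k/\varrho_k\le CR^{1/d-1}$, which is small for large $R$. Therefore
\[
\dim\Uh\le C\sum_k(2^{-k}\varrho_k)^d\le CR^d .
\]
The support conditions in (A3) hold with $p=3$.

To bound $\eta_h$, let $|D^jy|\le\<x\>^{1-d-j}$ for $j=1,2$. Since $d\ge2$, we can subtract a constant so that $|y|\le C\<x\>^{1-d}$. Choose a smooth $\phi$ with $\phi=1$ for $|x|_\infty\le1/4$ and $\phi=0$ for $|x|_\infty\ge1/2$. With $\phi_k=\phi(\cdot/\varrho_k)$,
\[
y=\phi_0y+\sum_{k=1}^{k_*}(\phi_k-\phi_{k-1})y+(1-\phi_{k_*})y .
\]
The first term belongs to $\Uh$. The last has norm at most $C\varrho_{k_*}^{-d/2}\le CR^{-d/2-1}$ in $\Us$.

The $k$th term of the sum is supported in $Q_{\varrho_k/2}$, and its second differences are $O(\varrho_k^{-d-1})$. Its nodal interpolant in $\mathcal V_k$ belongs to $\Uh$. The gradient of the interpolation error is $O(2^k\varrho_k^{-d-1})$ pointwise, so its $\ell^2$-norm is at most
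\[
C2^k\varrho_k^{-d/2-1}\le CR^{-d/2-1}\,2^{-k(d-1)/3}.
\]
Summing over $k$ gives $\eta_h\le CR^{-d/2-1}$, with $C$ depending only on $d$ and $m$.

\end{document}
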